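# A Short Proof of the Logarithmic Competitive Ratio for Online Multidimensional Knapsack with Small Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main theorem of Yang, Zeynali, Hajiesmaili, Sitaraman, and Towsley on the online multidimensional knapsack problem. Suppose that item unit values lie in $[1,\theta]$, let $\alpha$ be the total capacity divided by the smallest capacity, and put $L=\max\{1,\log_2(\theta\alpha)\}$. We show that if each item takes at most a fraction $\varepsilon<1/(2L)$ of each dimension, then their exponential reservation algorithm is $\bigl(1+4L/(1-2\varepsilon L)\bigr)$-competitive. This implies their bound, for the same algorithm and with the same constants. The proof is a single count of the items admitted near the final price level of each dimension. It uses no potential function, no induction over arrivals, and no summation over price levels. We also prove a lower bound of $1+\ln(\theta\alpha)$, valid for randomized algorithms as well, so the algorithm is optimal up to a constant factor when $\varepsilon\le 1/(4L)$.

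## 1 INTRODUCTION

The online knapsack problem is a basic model of admission control: requests arrive one by one, and each must be accepted or refused before the next is seen. For small items whose value per unit of size lies in $[1,\theta]$, the best competitive ratio is $1+\ln\theta$ [7]. In many applications, such as placing virtual machines, a request consumes several resources at once. This leads to the online multidimensional knapsack problem (OMdKP).

Yang et al. [6] proposed the algorithm ExpRP-G for OMdKP. It divides each dimension into levels of equal width, roughly doubles the unit price from one level to the next, and admits an item that fits and can pay the current prices. Their main theorem states that, for $\varepsilon<\min\{1/3,\,1/(2\log(\theta\alpha))\}$,

$$
\mathsf{CR}(\mathsf{ExpRP\text{-}G})\le \max\left\{12,\ \frac{4\log(\theta\alpha)}{1-2\varepsilon\log(\theta\alpha)}\right\}+1, \tag{1}
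$$

and that every online algorithm has ratio $\Omega(\log(\theta\alpha))$ [6, Theorems 7 and 5].

Their proof of (1) sums the algorithm's profit over all price levels, blends the result with a second estimate, and treats low and high levels separately. It then carries out another summation for runs in which some dimension fills up. Other analyses of exponential prices follow a potential function or a dual solution through every admission [1–3]. We review these in Section 4.

**Contributions.** We prove (1) from two observations.

First, the profit collected at low prices can be discarded. The items admitted from the last completed level onward already give the constant in (1). Their total size can be read off from the final utilization, so no invariant has to be maintained during the run.

Second, a full dimension needs no estimate of its own. We assign it the height at the top of its price scale, where its capacity alone is worth as much as any feasible packing. One count then applies to full and non-full dimensions alike.

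We also give a complete proof of the lower bound, using one input sequence that captures both $\theta$ and $\alpha$. Both proofs are self-contained. The linear and fractional algorithms of [6] are not considered here.

## 2 THE ONLINE MULTIDIMENSIONAL KNAPSACK PROBLEM

**Problem Statement.** The knapsack has $m\ge1$ dimensions with capacities $0<C_1\le\dots\le C_m$. Item $i\in[n]$ has a value $v_i$ and a size $w_{i,j}\ge0$ in each dimension $j\in[m]$. A set of items is feasible if its total size in each dimension $j$ is at most $C_j$. An online algorithm sees the items in order, without knowing $n$, and admits or declines each one irrevocably. It must keep the admitted set feasible, and its profit is the value of that set.

**Additional Notations and Assumptions.** We write $\log$ for the base-2 logarithm and set

$$
C=\sum_{j}C_j,\qquad \alpha=C/C_1,\qquad L=\max\{1,\log(\theta\alpha)\}.
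$$

As in [6], the capacities and $\theta\ge1$ are known in advance, and all items satisfy

$$
\sum_j w_{i,j}\ \le\ v_i\ \le\ \theta\sum_j w_{i,j}
\qquad\text{and}\qquad
w_{i,j}\le\varepsilon C_j\ \text{ for all } j. \tag{2}
$$

In particular, every feasible set has value at most $\theta C$. The utilization $u_{i,j}$ is the total size in dimension $j$ of the items admitted among the first $i$, with $u_{0,j}=0$.

**Competitive Algorithm Design Framework.** Let $\mathsf{OPT}$ be the largest value of a feasible set. An algorithm $\mathsf A$ is $\rho$-competitive if $\mathsf{OPT}$ is at most $\rho$ times its profit on every instance satisfying (2), and $\mathsf{CR}(\mathsf A)$ is the infimum of such $\rho$. For a randomized algorithm, the instance is fixed in advance and we take the expected profit.

## 3 EXPONENTIAL RESERVATION FOR OMdKP

### 3.1 The Online Algorithm

Let $L_j=\log(\theta C/C_j)$. The following is Algorithm 4 of [6].

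> **Algorithm 1** (ExpRP-G [6]). The *level* of dimension $j$ after item $i$ is
> $$z_{i,j}=\lfloor L_j\,u_{i,j}/C_j\rfloor .$$
> Item $i$ is admitted exactly when it fits, meaning $u_{i-1,j}+w_{i,j}\le C_j$ for all $j$, and
> $$v_i\ \ge\ \sum_j\bigl(2^{z_{i-1,j}}-1\bigr)w_{i,j}. \tag{3}$$

### 3.2 Competitive Analysis

#### 3.2.1 Main Results

**Theorem 1** (Lower Bound). *For all capacities, all $\theta\ge1$, and all $\varepsilon>0$, every deterministic or randomized online algorithm for OMdKP has competitive ratio at least $1+\ln(\theta\alpha)$.*

**Theorem 2** (Upper Bound). *Under assumption (2) with $\varepsilon<1/(2L)$,*

$$
\mathsf{CR}(\mathsf{ExpRP\text{-}G})\le 1+\frac{4L}{1-2\varepsilon L}.
$$

**Remarks.** (1) Theorem 2 implies the bound of [6] over its whole range. If $\theta\alpha\ge2$, which always holds for $m\ge2$, then $L=\log(\theta\alpha)$ and the implication is immediate. Otherwise $L=1$, and $\varepsilon<1/3$ makes our bound smaller than $13$.

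(2) For $\varepsilon\le1/(4L)$, the upper bound is at most $1+8L$, which is within a factor of $12$ of the lower bound.

(3) Setting $\theta=1$ gives the unit-density bounds of [6, Theorems 2 and 4]. In the first of these we read the logarithm as natural, as the harmonic-sum argument there requires.

#### 3.2.2 Proofs

**A proof of Theorem 1.** Fix integers $K\ge1$ and $N\ge1/\varepsilon$. Let $q=(\theta\alpha)^{1/K}$ and $P_k=q^kC_1$ for $k=0,\dots,K$, so that $C_1\le P_k\le\theta C$.

For each $k$, choose sizes $a_1=C_1$ and $a_j\in[0,C_j]$ for $j\ge 2$ with $\sum_ja_j=\min\{P_k,C\}$. Batch $k$ consists of $N$ identical items, each with sizes $a_j/N$ and value $P_k/N$. These items satisfy (2). The whole batch is feasible, so the instance $\omega_k$ made of batches $0,\dots,k$ has $\mathsf{OPT}\ge P_k$.

Consider a $\rho$-competitive algorithm, and let $f_k$ be the expected fraction of batch $k$ that it admits. Since the algorithm is online, $f_k$ is the same in $\omega_k,\dots,\omega_K$. Every item uses $C_1/N$ of dimension 1, so $\sum_kf_k\le1$.

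Let $g_k=\sum_{l\le k}f_lP_l/P_k$, the expected profit on $\omega_k$ divided by $P_k$. Then $g_k\ge1/\rho$. Also $f_0=g_0$ and $f_k=g_k-g_{k-1}/q$ for $k\ge1$. Hence

$$
1\ \ge\ \sum_{k=0}^Kf_k\ =\ g_K+\Bigl(1-\frac1q\Bigr)\sum_{k=0}^{K-1}g_k\ \ge\ \frac{1+K(1-1/q)}{\rho}.
$$

As $K\to\infty$, we have $K(1-1/q)\to\ln(\theta\alpha)$, which proves the theorem. $\square$

**A proof of Theorem 2.** If some $L_j<1$, raise it to $1$. This changes no decision: with either value, dimension $j$ stays at level $0$ until it is exactly filled, and after that only items with $w_{i,j}=0$ fit. We may therefore assume that $1\le L_j\le L$ and $2^{L_j}C_j\ge\theta C$ for all $j$.

Let $A$ be the admitted set and $V$ its value. Call dimension $j$ *full* if $u_{n,j}>(1-\varepsilon)C_j$. Define its *height* by $h_j=L_j$ if it is full and $h_j=z_{n,j}$ otherwise. In both cases,

$$
u_{n,j}\ \ge\ (h_j/L_j-\varepsilon)\,C_j. \tag{4}
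$$

Put $J=\{j:h_j\ge1\}$ and $B=\sum_{j\in J}2^{h_j}C_j$.

*Step 1: $\mathsf{OPT}\le V+B$.* If some dimension is full, its term alone gives $B\ge\theta C\ge\mathsf{OPT}$. Otherwise every item fit on arrival, so every declined item failed (3). Levels never decrease, and dimensions outside $J$ stay at level $0$, so such an item has $v_i<\sum_{j\in J}2^{h_j}w_{i,j}$. The declined items of a feasible set are therefore worth at most $B$ in total, and its admitted items at most $V$.

*Step 2: $B\le 4LV/(1-2\varepsilon L)$.* Fix $j\in J$ and write $h_j=k+t$ with an integer $k\ge0$ and $1\le t<2$. The items admitted while dimension $j$ is below level $k$ arrive when its utilization is below $kC_j/L_j$. Together they occupy at most $(k/L_j+\varepsilon)C_j$ of it. By (4), the items admitted at level $k$ or higher occupy at least

$$
(t/L_j-2\varepsilon)\,C_j\ \ge\ t\,(1/L-2\varepsilon)\,C_j .
$$

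Since $t\ge2^{t-1}$ on $[1,2]$ by convexity, we have $2^kt\ge2^{h_j-1}$. Hence

$$
\sum_{i\in A}2^{z_{i-1,j}}w_{i,j}\ \ge\ 2^k\,t\,(1/L-2\varepsilon)\,C_j\ \ge\ \tfrac12\,(1/L-2\varepsilon)\,2^{h_j}C_j. \tag{5}
$$

Adding $v_i\ge\sum_jw_{i,j}$ to (3) shows that $2v_i\ge\sum_j2^{z_{i-1,j}}w_{i,j}$ for every $i\in A$. Summing (5) over $j\in J$ thus gives $2V\ge\frac12(1/L-2\varepsilon)B$, as claimed.

The two steps together prove the theorem. $\square$

## 4 RELATED WORK

The closest work is [6], which is the source of the model, the algorithm, and the bound (1). Step 1 combines two of its ideas: declined items are bounded by the final prices, and $\mathsf{OPT}\le\theta C$ is used once a dimension is full. Our contribution is the definition of the heights and the single count (5). This count replaces both summations over levels in [6], the blended estimate, and the separate treatment of low and high levels. The principle behind it, that the last term of a doubling sequence is comparable to the whole sum, is folklore.

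Exponential prices for admission control go back to Awerbuch, Azar, and Plotkin [2]. Their analysis also bounds declined requests by the final prices, uses $2^x\le1+x$ on $[0,1]$, and absorbs the $-1$ in the price through a lower bound on values. It bounds the final prices by an induction on a potential function. Buchbinder and Naor [3] developed a primal-dual treatment of such routing and packing algorithms.

Sun et al. [5] obtained logarithmic ratios with smooth exponential prices when items may depart, including in several dimensions. Amidu, Elbassioni, and Gabor [1] gave a simpler primal-dual treatment of that setting, and their multidimensional bound depends on the spread of item sizes in place of $\alpha$. Their basic analysis establishes dual feasibility, bounds the growth of the dual objective at each admission, and proves that the prices prevent overflow. Step 1 corresponds to the first of these tasks. The count (5) replaces the second, and the heights make the third unnecessary. These works analyze algorithms other than ExpRP-G and do not state (1).

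The proof of Theorem 1 adapts the increasing-value argument for one-way trading [4] and for the one-dimensional knapsack [7]. Making the smallest dimension the bottleneck is an idea of [6], where the dependence on $\theta$ is then added informally through a separate instance. We use one sequence for both parameters.

## 5 CONCLUSION

For small items with bounded unit values, the logarithmic guarantee of ExpRP-G follows from counting the items admitted near the final level of each dimension. The count also explains the form of the bound. One factor of 2 comes from stepping down a level and the other from absorbing the $-1$ in the price, while the term $2\varepsilon$ allows for one item at each end of the counted interval. We have not tried to optimize the leading constant.
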